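# Exact Risk Constants and a Non-Monotone Heavy-Tail Phase Transition for Undersmoothed Deep ReLU Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine leading constants for the risk of global empirical risk minimizers over fully connected ReLU networks with unrestricted real weights and output truncated at $M$. The noise is independent of a continuous design. The width $W$ is polynomial in the sample size $n$, the depth $D$ diverges subpolynomially, and the approximation error is assumed negligible. Put $\tilde n=n/((DW)^2\log(DW))\to\infty$.

For a fixed loss with quadratic population risk and exponentially integrable increments, the risk in a loss-dependent divergence is asymptotic to $1/(2\tilde n)$. For the Huber and absolute losses, under symmetric noise of tail index $m$ and for large $M$, $\tilde n$ times the squared $L^2$ error converges to a constant that grows like $M^2/(2m\log M)$. The classical sandwich variance therefore gives the wrong answer.

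For least squares under regular symmetric tails heavier than exponential, we express the error through an extreme quantile of the noise. At suitable polylogarithmic depth, this formula is asymptotically exact when $\log\tilde n=o(\log n/\log\log n)$. For larger $\tilde n$ it is an upper bound up to a factor $\log\log\tilde n$ and a lower bound up to a power of $\log\tilde n$. In both ranges, tails $\exp(-t^\alpha)$ with $1/2<\alpha<1$ give an error of strictly smaller order than Gaussian noise.

*Keywords:* heavy tails, Huber regression, quantile regression, ReLU networks, rate–distortion theory.

## 1 Introduction

Deep ReLU networks attain nearly optimal rates in nonparametric regression with light-tailed noise [SH20, KL21], and for Hölder targets the logarithmic losses can be removed [Nag26]. Heavy tails slow down least squares over general function classes [HW19, KP22]. For networks, Fan, Gu and Zhou [FGZ24] and Ding, Li and Xue [DLX25] bounded the errors of least squares and Huber estimators in terms of the number of noise moments. The latter paper also treats quantile regression and infinite variance.

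These bounds hold up to logarithmic factors, and they do not say how large the error of a given estimator is under a given noise law. The lower bound in [FGZ24] exhibits one inaccurate network with small empirical loss, and it leaves the global minimizer undetermined. Upper bounds alone cannot rank two losses or two noise laws. We therefore study sharper forms of the two questions raised in [DLX25]:

> *(Q1) What is the actual risk of a deep Huber or quantile estimator, and which feature of the noise determines it?*
>
> *(Q2) How does the actual risk of deep least squares change as the tails become heavier?*

### 1.1 Main Contributions

All results assume the setting of Assumption 2.1 and negligible approximation error. They hold for every sufficiently accurate global minimizer.

1. **Two-sided empirical process tools.** Theorem 3.1 is a maximal inequality for deep ReLU networks. Theorem 3.2 is a reverse inequality with the same leading constant.

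2. **Exact risk of robust estimators.** Theorem 4.2 gives the risk for a general fixed loss in terms of an exponential moment of its increments. For Huber and quantile losses under power tails and large $M$, almost all of the squared error comes from a small set on which the fit is near the truncation level (Corollary 4.3).

3. **A non-monotone phase transition.** Theorem 5.2 treats least squares when the noise has no exponential moment. As the Weibull exponent $\alpha$ decreases, the error first drops below the Gaussian order. The risk formula returns to that order only at $\alpha=1/2$.

**Table 1.** Behavior of $\tilde n\|\hat f_n-f_0\|_2^2$.

| Loss | Noise | Behavior |
|---|---|---|
| Huber, absolute | symmetric, tail index $m$; $M$ large | a limit $\sim M^2/(2m\log M)$ |
| Squared | bounded; $M$ large | optimal sub-Gaussian variance proxy |
| Squared | symmetric Weibull, $\alpha\ge1$ | order $1$ |
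| Squared | symmetric Weibull, $\alpha<1$ | constant $\times(\log\tilde n)^{1/\alpha-2}$ † |
| Squared | Student, $m>1$ degrees of freedom | constant $\times\,\tilde n^{1/m}(\log\tilde n)^{1/m-2}$ † |

† At suitable polylogarithmic depth, exact if $\log\tilde n=o(\log n/\log\log n)$. Otherwise valid within the factors in (5.1).

### 1.2 Organization

Section 2 describes the model, the mechanism and earlier work. Section 3 states the tools. Sections 4 and 5 address (Q1) and (Q2), and Section 6 concludes. The proofs are in the supplement.

### 1.3 Notation

We write $\mathbb P_n$ for the sample average, $\|\cdot\|_2$ for the $L^2(P_X)$ norm, and $[v]_M$ for the projection of $v$ onto $[-M,M]$. Logarithms are natural, and $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information. "With high probability" (w.h.p.) means with probability tending to one. Random quantities converge in probability. Constants $C$ do not depend on $n$ and may change between lines.

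## 2 Overview of Main Results

### 2.1 Setting

We observe $n$ independent copies of $(X,Y)$, where $Y=f_0(X)+\xi$. As in [FGZ24, DLX25], the class $\mathcal F_n=\mathcal F(d,D,W,M)$ consists of the functions $[f_\theta]_M$. Here $f_\theta$ is a ReLU network with $D$ hidden layers of width $W$ and arbitrary real parameters $\theta$. Put
$$\tilde n=\frac{n}{(DW)^2\log(DW)},\qquad \rho=\frac1{2\tilde n}.$$

**Assumption 2.1.**

1. $X$ has a positive Lipschitz density on $[0,1]^d$, and $\xi$ is independent of $X$. The function $f_0$ is Hölder continuous, with $\|f_0\|_\infty<M$. None of these objects depends on $n$.
2. $D\to\infty$, $\log D=o(\log W)$, $\log n=O(\log W)$ and $\tilde n\to\infty$.

Fix $f_n^*\in\mathcal F(d,\lfloor D/2\rfloor,\lfloor W/\log W\rfloor,M)$ and put $a_n=\|f_n^*-f_0\|_\infty$. Our theorems require $a_n^2$ to be of smaller order than the risk. If $f_0$ has Hölder smoothness $\nu$, then $a_n\le(DW)^{-2\nu/d+o(1)}$ is attainable [LSYZ21]. Thus $a_n^2=o(1/\tilde n)$ holds once $(DW)^2\ge n^{d/(2\nu+d)+\epsilon}$ for some $\epsilon>0$.

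For a locally Lipschitz loss $\ell$, define the gain
$$g(\xi,u)=\ell(\xi)-\ell(\xi-u),\qquad \Gamma_n(f)=\mathbb P_n\,g\bigl(\xi,(f-f_0)(X)\bigr).$$
An estimator $\hat f_n\in\mathcal F_n$ is an *$o(r_n)$-minimizer* if $\Gamma_n(\hat f_n)\ge\sup_{\mathcal F_n}\Gamma_n-o_{\mathbb P}(r_n)$. Every exact empirical risk minimizer qualifies. We write $\hat u=\hat f_n-f_0$ and $b=M+\|f_0\|_\infty$.

### 2.2 The Mechanism and Its Antecedents

The following picture is heuristic. The network can store $\rho$ nats per observation. A global minimizer spends them wherever they reduce the training loss most.

Under heavy tails, the best use is to mark large residuals. Marking one prescribed point, while also marking a fraction $p$ of all other inputs, costs $\log(1/p)$ nats. The minimizer accepts some false marks in order to mark more outliers, and the false marks make up its test error. For moderately heavy tails this activity uses up the memory while doing less harm than fitting Gaussian noise would.

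Several ingredients have precedents.

- Donoho [Don02] and Weissman and Ordentlich [WO05] related complexity-constrained fitting to optimal lossy compression. Our dual bounds follow the variational form of the rate–distortion function [Ber71].
- Pippenger [Pip77] connected information measures with the size of Boolean circuits. Marking with false positives is the principle of the Bloom filter [Blo70].
- Manoj and Srebro [MS23] and Harel et al. [HHV+24] combined counting with pseudorandom generators to analyze interpolating programs and binary-weight threshold networks. Their estimators interpolate noisy labels, whereas ours are consistent and have real weights.
- Bit extraction and layerwise counting are taken from [BHLM19]. Counting components of solution sets follows [AB99, Chapter 7].

## 3 Two-Sided Empirical Process Tools

Assumption 2.1 is in force throughout. Fix $q\in(1,2]$ and define
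$$\eta_n=\frac{\log(D\log W)}{\log W}+D^{-(q-1)/8}\longrightarrow0 .$$

### 3.1 A Maximal Inequality with a Sharp Constant

**Theorem 3.1.** Let $h_n(x,\xi,v)$ be measurable and $\Psi_n(\xi)$-Lipschitz in $v\in[-M,M]$. Suppose $e^{h_n}\le E_n(\xi)$ and $\mathbb E[(1+\Psi_n)(1+E_n)]\le n^{a}$ for a fixed integer $a$. Then w.h.p., for all $f\in\mathcal F_n$,
$$\mathbb P_n h_n(X,\xi,f(X))\le\int\bigl(\mathbb Ee^{h_n(x,\xi,f(x))}-1\bigr)\,dP_X(x)+(1+C\eta_n)\rho .$$
The constant $C$ depends on $h_n$ only through $a$.

### 3.2 A Reverse Inequality

Take the finest partition of $[0,1]^d$ into at most $\sqrt W$ equal dyadic cubes, and let $c(x)$ be the cube containing $x$. Fix real numbers $u_+,u_-$ and put $u_0=0$. For a label $a\in\{-,0,+\}$, define
$$\gamma(c,\xi,a)=\inf_{x\in c}\Bigl\{\ell\bigl(f_0(x)+\xi-f_n^*(x)\bigr)-\ell\bigl(f_0(x)+\xi-[f_n^*(x)+u_a]_M\bigr)\Bigr\}.$$

**Theorem 3.2.** Let $A$ be a random label whose joint law with $(c(X),\xi)$ may depend on $n$. Put $\gamma=\gamma(c(X),\xi,A)$. Suppose that $\bar\gamma=\mathbb E\gamma>0$ and that, for some $0\le\delta_n\to0$,
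$$I(\xi;A\mid c(X))\le(1+\delta_n)\rho,\qquad \mathbb E|\gamma|^q=O\bigl(\bar\gamma^{\,q}(\rho^{-1}\log n)^{q-1}\bigr).$$
Then w.h.p.
$$\sup_{\mathcal F_n}\Gamma_n\ge\Gamma_n(f_n^*)+(1-\delta_n-C\eta_n)\bar\gamma .$$

The same $\rho$ appears in both theorems. A minimizer must therefore nearly attain equality in Theorem 3.1 for a suitable $h_n$. Perturbing that $h_n$ then bounds its population error from both sides.

## 4 Exact Risk of Robust Deep ReLU Estimators

### 4.1 General Losses

The possible values of $f-f_0$ form the interval $\mathcal U=[-M-\max f_0,\ M-\min f_0]$. Let $\Psi(\xi)$ be the Lipschitz constant of $\ell$ on $[\xi-2M,\xi+2M]$, and put $\Lambda_\beta(u)=\mathbb Ee^{\beta g(\xi,u)}$.

**Assumption 4.1.** The loss does not depend on $n$, and:

1. $-\mathbb Eg(\xi,u)\asymp u^2$ on $\mathcal U$.
2. For some $\beta_1>0$, we have $\max_{\mathcal U}\Lambda_{\beta_1}>1$ and $\mathbb E[(1+\Psi^2)\sup_{u\in\mathcal U}e^{\beta_1g(\xi,u)}]<\infty$.

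For Lipschitz losses this imposes no moment condition on $\xi$. Define
$$\beta_*=\max\{\beta\ge0:\Lambda_\beta\le1\text{ on }\mathcal U\},\qquad
\mathcal K(u)=\mathbb E\bigl[\beta_*g\,e^{\beta_*g}-e^{\beta_*g}+1\bigr],$$
where $g=g(\xi,u)$. The number $\beta_*$ is the best constant in the central condition of [vEG+15].

A *contact sequence* is a sequence in $\mathcal U\setminus\{0\}$ along which $(1-\Lambda_{\beta_*}(u))/u^2\to0$. Its limit points are *contact points*. Let $V_-$ and $V_+$ be the smallest and largest limit points of $u^2/(2\mathcal K(u))$ along contact sequences.

**Theorem 4.2.** Suppose Assumptions 2.1 and 4.1 hold and $a_n^2=o(1/\tilde n)$. Then every $o(1/\tilde n)$-minimizer satisfies
$$\tilde n\,\Gamma_n(\hat f_n)\to\frac1{2\beta_*},\qquad
\tilde n\int\mathcal K(\hat u)\,dP_X\to\frac12,\qquad
\tilde n\int\bigl(1-\Lambda_{\beta_*}(\hat u)\bigr)\,dP_X\to0 .$$
Moreover, $0<V_-\le V_+<\infty$ and
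$$V_--o_{\mathbb P}(1)\le\tilde n\|\hat f_n-f_0\|_2^2\le V_++o_{\mathbb P}(1).$$

The third limit says that nearly all of the squared error comes from inputs where $\hat u$ is close to a contact point.

### 4.2 Huber and Quantile Regression

For linear models, the noise enters the first-order risk of a smooth robust loss through the sandwich variance $\mathbb E\ell'(\xi)^2/(\mathbb E\ell''(\xi))^2$. Networks behave differently.

**Corollary 4.3.** Let $\ell$ be a Huber loss with fixed parameter, or a check loss. Suppose that Assumption 4.1(1) holds on every bounded interval, and that both tails of $\xi$ are regularly varying with index $-m<0$. For all sufficiently large $M$, every contact point is an endpoint of $\mathcal U$. Moreover,
$$V_\pm\sim\frac{M^2}{2m\log M}\qquad(M\to\infty).$$
If $\ell$ and $\xi$ are symmetric, then for each sufficiently large fixed $M$, in the setting of Theorem 4.2,
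$$\tilde n\|\hat f_n-f_0\|_2^2\to\frac{b^2}{2\mathcal K(b)},$$
and $\beta_*$ is the positive root of $\Lambda_\beta(b)=1$.

Robust losses thus give exactly the order $1/\tilde n$. For large $M$, however, the constant is determined to first order by the truncation level and the tail index. The Huber parameter and the noise scale drop out.

### 4.3 Light Tails and Likelihood

**Corollary 4.4.** In the setting of Theorem 4.2, the following hold.

1. Let $\ell(x)=x^2/2$, let $\xi$ be bounded, centered and nondegenerate, and let $M\ge\|f_0\|_\infty+3\|\xi\|_\infty$. Then
$$\tilde n\|\hat f_n-f_0\|_2^2\to\sigma_*^2:=\sup_{t\ne0}2t^{-2}\log\mathbb Ee^{t\xi}.$$
2. Let $\xi$ have a positive density $p$, and let $\ell=-\log p$. Then
$$\tilde n\int\mathrm{KL}\bigl(p(\cdot-\hat u(x))\,\|\,p\bigr)\,dP_X(x)\to\tfrac12 .$$
In particular, least squares under $N(0,\sigma^2)$ noise satisfies $\tilde n\|\hat f_n-f_0\|_2^2\to\sigma^2$.

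## 5 Phase Transitions in Heavy-Tailed Deep Least Squares

In this section $\ell(x)=x^2/2$.

**Assumption 5.1.** The noise is symmetric, and $H(t)=-\log\mathbb P(\xi>t)$ is finite and continuously differentiable for large $t$. As $t\to\infty$,
$$tH'(t)\to m\in(1,\infty],\qquad tH'(t)/H(t)\to\alpha\in[0,1).$$

This covers Student laws with $m>1$ degrees of freedom, symmetrized lognormal laws, and symmetrized Weibull laws with exponent $\alpha<1$. Use $q=2/(1+1/m)$ in the definition of $\eta_n$, and put
$$Z=(M-f_0(X))\xi_++(M+f_0(X))\xi_-,\qquad L_n=(1-1/m)\log\tilde n .$$
Define $t_n$, $R_n$ and $\kappa_n$ by
$$\mathbb P(Z>t_n)=\frac1{2\tilde nL_n},\qquad R_n=\frac{t_n}{\tilde nL_n^2},\qquad\kappa_n=\eta_n\log\tilde n .$$

**Theorem 5.2.** Suppose Assumptions 2.1 and 5.1 hold and $a_n^2=o(R_n)$. Then every $o(R_n)$-minimizer satisfies, w.h.p.,
$$e^{-C(1+\kappa_n)}\le\frac{\|\hat f_n-f_0\|_2^2}{R_n}\le C(1+\kappa_n).\tag{5.1}$$
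If $\kappa_n\to0$, the ratio converges to $1$.

Suppose $D\asymp(\log n)^a$ with $a\ge8/(q-1)$. Then $\eta_n\asymp\log\log n/\log n$. Since $x\mapsto(\log x)/x$ is eventually decreasing, $\kappa_n=O(\log\log\tilde n)$. Also $\kappa_n\to0$ whenever $\log\tilde n=o(\log n/\log\log n)$.

Two cases of the formula are explicit.

- **Power tails.** If $\mathbb P(\xi>t)\sim c_0t^{-m}$, then
$$R_n\sim\bigl(2c_0\,\mathbb E[(M-f_0(X))^m+(M+f_0(X))^m]\bigr)^{1/m}\;\tilde n^{-1+1/m}L_n^{-2+1/m}.$$
- **Weibull tails.** If $\mathbb P(|\xi|>t)=e^{-t^\alpha}$ with $0<\alpha<1$, then $-\log\mathbb P(Z>t)\sim(t/b)^\alpha$. Hence
$$R_n\sim b\,\tilde n^{-1}(\log\tilde n)^{1/\alpha-2}.$$

**Corollary 5.3 (Heavier tails can reduce the error).** Let Assumption 2.1 hold with $D\asymp(\log n)^a$ and $a\ge8$. Let $\xi$ be symmetric with $\mathbb P(|\xi|>t)=e^{-t^\alpha}$. Suppose that $a_n^2$ and the optimization error are $o(1/(\tilde n\log\tilde n))$. Then $\tilde n\|\hat f_n-f_0\|_2^2$

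1. lies between two positive constants w.h.p. if $\alpha\ge1$;
2. converges to $0$ if $1/2<\alpha<1$;
3. converges to $b$ if $\alpha=1/2$ and to $\infty$ if $0<\alpha<1/2$, provided $\log\tilde n=o(\log n/\log\log n)$.

Parts 1 and 2 allow $\tilde n$ to be a power of $n$. For the same architecture, the noise in part 2 eventually causes less error than Gaussian noise of any fixed positive variance.

## 6 Conclusion

For undersmoothed deep ReLU networks, large deviations of the loss increments determine the risk of a global minimizer. This gives exact constants for robust losses and shows that the least squares error is not monotone in tail heaviness.

We have not proved the exact constant in Theorem 5.2 when $\tilde n$ is a power of $n$. Our method would need the storage capacity to relative accuracy $o(1/\log n)$. We also do not treat a growing Huber parameter, or approximation error comparable to the stochastic error. The results concern global minimization with unrestricted weights and make no claim about gradient methods.

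# Supplementary Material

We use the uniform convergence and inversion theorems for regularly varying functions [BGT87, §1.5], together with two cited facts.

- **[PR93]** Take $s\ge k$ real polynomials of degree at most $\delta$ in $k$ variables. The sets on which their sign vector is constant have at most $(C\delta s/k)^k$ connected components in total, where $C$ is absolute.
- **[vBE65]** Independent centered variables satisfy $\mathbb E|\sum_iU_i|^q\le2\sum_i\mathbb E|U_i|^q$ for $1\le q\le2$.

## S1 Proof of Results in Section 3

### S1.1 Counting Networks

**Lemma S1.** Given $n'\le n^{O(1)}$ pairs $(x_j,t_j)$, the number of vectors $(\mathbb 1\{f_\theta(x_j)\ge t_j\})_{j\le n'}$ is at most $\exp\{(1+C\eta_n)n\rho\}$.

*Proof.* Let $\mathsf P\asymp DW^2$ be the number of parameters. For $S\subseteq\{1,\dots,n'\}$, put
$$\mathcal Z_S=\{\theta:f_\theta(x_j)=t_j\text{ for all }j\in S\}.$$

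**Step 1: reduction to $\mathsf P$ inputs.** Choose one parameter for each realized vector. Lower the $t_j$ slightly, so that these parameters realize their vectors with strict inequalities. A locally Lipschitz image of $\mathbb R^{\mathsf P}$ in $\mathbb R^{\mathsf P+1}$ has measure zero. We can therefore also arrange that $\mathcal Z_S=\emptyset$ whenever $|S|>\mathsf P$.

For a realized vector, let $F$ be the closed set defined by the corresponding weak inequalities. Choose a point of $F$ whose set $S$ of equalities is as large as possible. All other inequalities are then strict throughout $F\cap\mathcal Z_S$. This set is thus open and closed in $\mathcal Z_S$, so it contains a component of $\mathcal Z_S$.

The set $S$, this component and the entries indexed by $S$ determine the vector. The count is therefore at most $(2n'+1)^{\mathsf P}$ times the largest number of components of a set $\mathcal Z_S$.

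**Step 2: counting components.** Pad the inputs indexed by $S$ to exactly $\mathsf P$ inputs. The first $i$ layers have $\mathsf P_i=(d+1)W+(i-1)W(W+1)$ parameters. Once the signs of earlier preactivations are fixed, the $\mathsf PW$ preactivations in layer $i$ are polynomials of degree at most $i$ in these parameters.

By [PR93], they have at most $(Ci\mathsf PW/\mathsf P_i)^{\mathsf P_i}$ sign vectors. This is $e^{O(W\log W)}$ for $i=1$ and at most $(CDW)^{\mathsf P_i}$ for $i\ge2$.

The part of $\mathcal Z_S$ with a given full activation pattern is defined by sign conditions on at most $\mathsf P(DW+1)$ polynomials of degree at most $D+1$. It has $e^{O(\mathsf P\log W)}$ components. The logarithm of the total count is at most
$$\sum_{i\le D}\mathsf P_i\log(CDW)+O(\mathsf P\log n)\le\tfrac12(DW)^2\log(DW)\,(1+C\eta_n).\qquad\square$$

### S1.2 Proof of Theorem 3.1

By continuity it suffices to consider rational parameters. Let $\bar f$ be $f$ rounded down to the grid $-M+n^{-a-3}\mathbb Z$. Replacing $f$ by $\bar f$ changes both sides by $o_{\mathbb P}(1/n)$, uniformly in $f$.

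Draw an auxiliary population of $n'=n^{2a+6}$ independent points from $P_X$, with empirical law $P'$. Draw $X_1,\dots,X_n$ independently from $P'$. Their unconditional law is within $n^2/n'$ of $P_X^n$ in total variation, so we may work with this sample.

Put $\lambda_f(x)=\mathbb Ee^{h_n(x,\xi,\bar f(x))}\le n^a$. Conditionally on the population, Markov's inequality gives, for each $f$,
$$\mathbb P\bigl\{\mathbb P_nh_n(X,\xi,\bar f(X))>\log P'\lambda_f+t\bigr\}\le e^{-nt}.$$
By Lemma S1, the functions $\bar f$ have at most $e^{(1+C\eta_n)n\rho}$ restrictions to the population. Since $n\eta_n\rho\to\infty$, a union bound with $t=(1+(C+1)\eta_n)\rho$ covers all $f$ w.h.p.

Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\mathbb E\sup_f|(P'-P_X)\lambda_f|\le Cn^a\sqrt{n/n'}=o(1/n).$$
The inequality $\log z\le z-1$ finishes the proof. $\square$

### S1.3 Storing a Code in a Network

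Put $r=\lceil\sqrt D\rceil$ and $k=\lceil3\log_2n\rceil$. Given integers $J$ and $B$, expand the first coordinate of $x$ in mixed radix as follows.

1. Read $k$ binary digits.
2. Read an *address* $j(x)\in\{1,\dots,J\}$.
3. Read $2k+B-1$ bits, called the *key*. They specify a Toeplitz matrix $\mathsf T_x\in\mathbb F_2^{k\times B}$ and a vector $\mathsf t_x\in\mathbb F_2^k$.

**Lemma S2.** There are integers $B\asymp r\log n$ and $J$, with $JB\log2=(1+O(\eta_n))n\rho$, that have the following property. Choose any words $s_j\in\mathbb F_2^B$ and flags $\iota_j\in\{0,1\}$. For each cube $c$, choose a map $\mathsf a_c:\mathbb F_2^k\to\{-,0,+\}$ whose level sets are lexicographic intervals. Then
$$x\mapsto\Bigl[f_n^*(x)+\iota_{j(x)}\,u_{\mathsf a_{c(x)}(\mathsf T_xs_{j(x)}+\mathsf t_x)}\Bigr]_M$$
agrees with a member of $\mathcal F_n$ on any prescribed finite subset of $[0,1)^d$.

*Proof.* On a finite set of inputs, a threshold indicator equals a difference of two steep ReLUs. A signal can be carried through a layer by two ReLUs.

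Let $T$ be the power of two in $(W/(2\log W),W/\log W]$. For a large constant $C$, put
$$V=\lfloor(W-CW/\log W)^{1/2}\rfloor,\qquad D'=D-\lceil Cr\rceil.$$
Let $S$ be the number of integer pairs $(i,\nu)$ with $i\ge2$, $\nu\ge1$ and $i+\nu r\le D'$. Then $S=(1+O(D^{-1/2}))D^2/(2r)$. Take $J=SV^4$ and $B=r\log_2T-1$, which satisfy the stated estimates. Identify an address with a tuple $(i,\nu,y,y')$, where $y,y'\in\{1,\dots,V\}^2$.

**Input stage.** One layer of width $O(T)$ extracts a digit of radix at most $T$, together with its bits and the remainder. Hence $O(r)$ layers produce the address, the key and the cube indicators. They also produce the indicators of all values of $(i,\nu)$, $(i,y_1)$, $(i,y_2)$, $(i,y_1')$ and $(i,y_2')$. These $W^{1/2+o(1)}$ signals are carried forward. The network $f_n^*$ runs in parallel.

**Memory stage.** For $l\le D'$ and $v\in\{1,\dots,V\}^2$, set $h_{0,v}=0$ and
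$$h_{l,v}=\Bigl(\sum_{v'}\theta_{l,v,v'}h_{l-1,v'}+\sum_{t=1}^2\bigl(\tfrac32\mathbb 1\{i=l+1,\,y'_t=v_t\}+\mathbb 1\{i=l,\,y_t=v_t\}\bigr)-2\Bigr)_+ ,$$
where all $\theta_{l,v,v'}\in(0,1)$. By induction on $l$, the only nonzero units are $h_{i-1,y'}=1$ and $h_{i,y}=\theta_{i,y,y'}$.

Let $\mathsf S:[0,1]\to[0,1]$ be the sawtooth with $T$ full linear pieces and $\mathsf S(0)=\mathsf S(1)=0$. Using $T$ more units per layer, compute
$$z_0=0,\qquad z_l=\mathsf S(z_{l-1})+\sum_vh_{l,v}.$$
Then $z_{i+t}=\mathsf S^t(\theta_{i,y,y'})$ for $t\ge0$. Each open piece of $\mathsf S$ maps onto $(0,1)$. The digits $\lfloor Tz_{i+t}\rfloor$, $0\le t\le D'-i$, can therefore be prescribed freely by choosing this one weight. Let their $\nu$-th group of $r$ digits encode $(s_j,\iota_j)$.

For $0\le t<r$, let a register accumulate $(z_l-1+\mathbb 1\{l=i+(\nu-1)r+t\})_+$ over $l$. At the end, the $r$ registers hold the iterates in the requested group.

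**Output stage.** Converting the registers to bits, one after another, takes $O(r)$ layers of width $O(T)$. The products and parities in $\mathsf T_xs_j+\mathsf t_x$ take $O(1)$ layers of width $O(kB)=W^{o(1)}$. Two comparisons with cube-dependent thresholds give the label.

Apart from the $V^2$ memory units, every layer uses $O(W/\log W)$ units. The construction therefore fits in $\mathcal F_n$ when $C$ is large. $\square$

### S1.4 Proof of Theorem 3.2

**Step 1: independence.** Average the design density in its first coordinate over dyadic intervals of length $2^{-k}$. This changes the law of the sample by $O(n2^{-k})$ in total variation and preserves the cube probabilities. Now the cube $c_i$, noise $\xi_i$, address $j_i$ and key of each observation are independent. The address and key are uniform.

**Step 2: the target law.** Replace $A$ by $0$, independently, with probability $\delta_n+C_1\eta_n$. This multiplies $\bar\gamma$ by $1-\delta_n-C_1\eta_n$. By convexity, it reduces the information to at most $(1-C_1\eta_n)\rho$. We keep the same notation for the new label.

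Let $Q_c$ be the law of $A$ given $c$. Choose a law $Q_c'\ge(1-3\cdot2^{-k})Q_c$ whose three masses are positive multiples of $2^{-k}$. Choose $\mathsf a_c$ to map the uniform law to $Q_c'$. Then
$$\varrho(c,\xi,w)=\frac{\mathbb P(A=\mathsf a_c(w)\mid c,\xi)}{Q'_c(\mathsf a_c(w))}\le2^k$$
is a density in $w$ with respect to the uniform law. Draw auxiliary variables $w_i$ from these densities. Each triple $(c_i,\xi_i,\mathsf a_{c_i}(w_i))$ has the law of $(c(X),\xi,A)$.

Put $\epsilon=r^{-(q-1)/4}\le\eta_n$ and $\mu=n/J\asymp r\rho^{-1}\log n$. For large $C_1$,
$$\mu\,\mathbb E\log\varrho\le(1-2\epsilon)B\log2 .$$
The elementary inequality $t\log^2t\le(2+(\log t)_+)(t\log t-t+1)$ gives $\mathbb E\log^2\varrho\le(2+k)\mathbb E\log\varrho$.

Fix an address $j$ and consider the two conditions
$$\sum_{i:j_i=j}\log\varrho(c_i,\xi_i,w_i)\le(1-\epsilon)B\log2,\qquad
\sum_{i:j_i=j}\gamma\bigl(c_i,\xi_i,\mathsf a_{c_i}(w_i)\bigr)\ge(1-\epsilon)\mu\bar\gamma .$$
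By Chebyshev's inequality and [vBE65], they fail with probability $O(\epsilon^{-2}r^{-1}+\epsilon^{-q}r^{1-q})=O(\epsilon^2)$.

Condition on $(c_i,\xi_i,j_i)_{i\le n}$, and let $\mathcal E_j$ be the set of tuples $(w_i)_{j_i=j}$ meeting both conditions. Outside an event of probability $O(\epsilon^2)$, this set has probability at least $1/2$ under the product of the densities $\varrho$. By the first condition, its uniform probability is then at least $2^{-(1-\epsilon)B-1}$.

**Step 3: finding a codeword.** For $s\ne0$, the map from a Toeplitz matrix $\mathsf T$ to $\mathsf Ts$ is linear and surjective. Hence the $2^B$ tuples $(\mathsf T_{X_i}s+\mathsf t_{X_i})_{j_i=j}$ are uniform and pairwise independent, as in [MNT93]. By Chebyshev's inequality, they all miss $\mathcal E_j$ with probability at most $2^{1-\epsilon B}=O(\epsilon^2)$.

By Markov's inequality, w.h.p. at least $(1-\epsilon)J$ addresses have a successful word. Store those words, and set the other flags to zero. Lemma S2 supplies $f\in\mathcal F_n$ with $\Gamma_n(f)-\Gamma_n(f_n^*)\ge(1-\epsilon)^2\bar\gamma$. $\square$

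## S2 Proof of Results in Section 4

### S2.1 Proof of Theorem 4.2

For $0\le\beta\le\beta_1$, we have $0\le\partial_\beta^2\Lambda_\beta(u)\le Cu^2$. By Assumption 4.1(1), there are $\beta_0,c_1>0$ such that
$$\Lambda_{\beta_0}(u)\le1-c_1u^2\quad\text{on }\mathcal U.\tag{S1}$$
It follows that $\beta_0<\beta_*<\beta_1$. Also,
$$\mathcal K=\beta_*\partial_\beta\Lambda_{\beta_*}+1-\Lambda_{\beta_*}=\int_0^{\beta_*}\beta\,\partial_\beta^2\Lambda_\beta\,d\beta\in[0,Cu^2].$$

**Step 1: attainable gain.** Fix $\beta\in(\beta_*,\beta_1)$. By continuity, $\Lambda_\beta(u)>1$ for some interior point $u$ of $\mathcal U$. There is a fixed closed dyadic cube $c^\circ$ on which $|f_0+u|<M$.

Write $g=g(\xi,u)$. Choose $N$ with $\mathbb E(e^{\beta g}\wedge N)>1$, and put $\psi=(e^{\beta g}\wedge N)/\mathbb E(e^{\beta g}\wedge N)$. Then
$$0\le\mathbb E\psi\log\psi<\beta\,\mathbb E\psi g .$$
Set $u_+=u$. On $c^\circ$, assign the label $+$ with probability $p\psi(\xi)$, where $p=\rho/(\beta P_X(c^\circ)\mathbb E\psi g)$. Assign $0$ in all other cases. For large $n$, the information is
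$$P_X(c^\circ)\,p\,(\mathbb E\psi\log\psi+O(p))\le\rho .$$
When the label is $+$, we have $|\gamma-g|\le2a_n\Psi$. Hence $\bar\gamma\sim\rho/\beta$ and $\mathbb E\gamma^2=O(\rho)$.

The variable $\Gamma_n(f_n^*)$ has mean $O(a_n^2)$ and variance $O(a_n^2/n)$, so it is $o_{\mathbb P}(\rho)$. Apply Theorem 3.2 with $q=2$ and let $\beta\downarrow\beta_*$. This gives
$$\Gamma_n(\hat f_n)\ge\rho/\beta_*-o_{\mathbb P}(\rho).$$

**Step 2: varying $\beta$.** For fixed $\beta\in(0,\beta_1)$, Theorem 3.1 with $h_n=\beta g(\xi,v-f_0(x))$ gives
$$\frac{\beta}{\beta_*}\rho-o_{\mathbb P}(\rho)\le\beta\,\Gamma_n(\hat f_n)\le\int(\Lambda_\beta(\hat u)-1)\,dP_X+\rho+o_{\mathbb P}(\rho).\tag{S2}$$
Taking $\beta=\beta_*$ proves the first and third limits. Taking $\beta=\beta_0$ and using (S1) gives $\|\hat u\|_2^2\le C\rho$ w.h.p.

Now take $\beta=(1\pm\epsilon)\beta_*$ and expand in $\beta$. Then (S2) yields
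$$\pm\epsilon\Bigl(\int\beta_*\partial_\beta\Lambda_{\beta_*}(\hat u)\,dP_X-\rho\Bigr)\ge-C\epsilon^2\rho-o_{\mathbb P}(\rho).$$
Letting $\epsilon\downarrow0$ and using the third limit proves the second. In particular, $\|\hat u\|_2^2\ge\rho/C$ w.h.p.

**Step 3: the $L^2$ error.** Fix $\delta>0$. By the third limit, the inputs with $1-\Lambda_{\beta_*}(\hat u)>\delta\hat u^2$ contribute $o_{\mathbb P}(\rho)$ to both $\|\hat u\|_2^2$ and $\int\mathcal K(\hat u)\,dP_X$. Contact sequences therefore exist.

Along a contact sequence, (S1) and convexity in $\beta$ give $\mathcal K(u)\ge u^2/C$ eventually. Hence $0<V_-\le V_+<\infty$. On the remaining inputs with $\hat u\neq0$, the ratio $\hat u^2/(2\mathcal K(\hat u))$ is arbitrarily close to $[V_-,V_+]$ when $\delta$ is small. The second limit completes the proof. $\square$

### S2.2 Proof of Corollary 4.3

The loss is convex. For some $\tau\ge0$ it has slope $s_+>0$ on $(\tau,\infty)$ and slope $-s_-<0$ on $(-\infty,-\tau)$. Assumption 4.1(2) holds because $\Psi$ is bounded and $\mathbb P(g(\xi,u)>0)>0$ for $u\ne0$. Write $\bar F(t)=\mathbb P(\xi>t)$.

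Consider $u\to\infty$ and $\beta=\beta(u)>0$ with $\Lambda_\beta(u)=1$. Since $g(\xi,u)/u\to-s_-$ boundedly, we must have $\beta u\to\infty$. Otherwise $(\Lambda_\beta(u)-1)/(\beta u)$ would have a negative limit along a subsequence.

We have $g\le s_+u$, with equality when $\xi>u+\tau$. Thus $e^{\beta s_+u}\bar F(u+\tau)\le1$. Moreover, $g$ is nondecreasing in $\xi$, and $g(tu,u)/u\to s_+t-s_-(1-t)$ for $0<t<1$.

Fix small $\delta,\epsilon>0$ and consider the probability measure $e^{\beta g}d\mathbb P$.

- The event $\{\xi\le\delta u\}$ has vanishing mass, since $\beta g\to-\infty$ uniformly on it.
- The event $\{\delta u<\xi\le(1-\epsilon)u\}$ has mass at most $e^{\beta s_+(1-\epsilon)u}\bar F(\delta u)\to0$.
- The event $\{|\xi-u|\le\epsilon u\}$ has mass $O(\epsilon)+o(1)$, by regular variation.

Hence $\{\xi>u+\tau\}$ has mass tending to one, that is, $e^{\beta s_+u}\bar F(u+\tau)\to1$. Since $ye^y\ge-1$, this gives
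$$\mathbb E[\beta g\,e^{\beta g}]\sim\beta s_+u\sim m\log u .$$
It also shows that the right derivative of $\Lambda_\beta$ at $u$ is $\beta(s_++o(1))>0$. The same argument applies as $u\to-\infty$. So there is a $u^\circ$, independent of $M$, such that every contact point with $|u|\ge u^\circ$ is an endpoint of $\mathcal U$.

For fixed $\beta>0$, we have $\Lambda_\beta(u)\to\infty$ as $u\to\infty$. Thus $\beta_*\to0$ as $M\to\infty$. For small $\beta$, we have $1-\Lambda_\beta(u)\ge\beta u^2/C$ on $[-2u^\circ,2u^\circ]$. Hence, for large $M$, all contact points are endpoints. The endpoints have absolute value asymptotic to $M$, which gives the formula for $V_\pm$.

In the symmetric case $\Lambda_{\beta_*}$ is even, so it is at most one on $[-b,b]$. The derivative argument then leaves only $\pm b$ as possible contact points. $\square$

### S2.3 Proof of Corollary 4.4

1. Put $K(t)=\log\mathbb Ee^{t\xi}$. Then $\log\Lambda_\beta(u)=K(\beta u)-\beta u^2/2$, which is negative for $|u|>2\|\xi\|_\infty$. Thus $\beta_*=1/\sigma_*^2$. A nonzero contact point is an interior maximum of $\Lambda_{\beta_*}$. It therefore satisfies $K'(\beta_*u)=u$, and so $\mathcal K(u)=\beta_*u^2/2$. If zero is a contact point, then $\beta_*\mathbb E\xi^2=1$, and $\mathcal K(u)/u^2\to\beta_*/2$ as $u\to0$. Hence $V_\pm=\sigma_*^2$.

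2. Here $\Lambda_1\equiv1$, and strict convexity in $\beta$ gives $\beta_*=1$. Then $\mathcal K(u)=\mathrm{KL}(p(\cdot-u)\,\|\,p)$. $\square$

## S3 Proof of Results in Section 5

### S3.1 A One-Dimensional Calculation

Put $\phi(y)=e^y-1-y$ and $\bar F=e^{-H}$. Note that $1<q\le2$ and $q<m$. If $\alpha>0$, then $m=\infty$ and $q=2$.

For small $\theta>0$, let $\zeta$ be the largest root of $e^{\theta\zeta}\bar F(\zeta)=\theta$, and put $L=L(\theta)=\theta\zeta$. Given $p>0$, define
$$N=1+p\,\phi(\theta\xi_+),\qquad\chi=1-1/N,\qquad\pi=\mathbb E\chi .$$
The noise has no exponential moment. Hence $\pi/p=\mathbb E[\phi(\theta\xi_+)/N]$ decreases strictly and continuously from $\infty$ to $0$ as $p$ increases. Given $\mu>0$, let $p$ be the unique solution of $\pi=\mu\theta p$.

**Lemma S3.** Let $\theta\to0$ and $s\to0$. The following hold uniformly for $\mu$ in compact subsets of $(0,\infty)$.

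(a) $L\sim(1-1/m)H(\zeta)$, and $L$ is regularly varying in $1/\theta$ with index $\alpha/(1-\alpha)$. Also $p\asymp e^{-L}$ and $\pi\asymp\bar F(\zeta)$. If $\alpha=0$, then $\pi\sim\bar F(\zeta)$.

(b) $\mathbb E[\chi\theta\xi_+-\log N]\sim L\pi$.

(c) $\mathbb E[\phi((1+s)\theta\xi_+)N^{-1-s}]=\bigl((1+o(1))e^{sL}+o(1)\bigr)\mu\theta$.

(d) $\mathbb E[\chi\xi_+^q]=O(\zeta^q\pi)$, $\ \mathbb E(\log N)^q=O(L^q\pi)$, and $\theta\,\mathbb E[\xi_+^2N^{-1-s}]\to0$.

*Proof.* Put $G(t)=H(t)-\log t\sim(1-1/m)H(t)$. Then $tG'(t)/G(t)\to\alpha$. So $G$ is regularly varying with index $\alpha$, and $G(t)/t$ is eventually decreasing.

The function $e^{\theta t}\bar F(t)$ is below $\theta$ at $t=1/\theta$ and diverges as $t\to\infty$. Hence $\zeta$ exists and exceeds $1/\theta$. Its equation reads $L-\log L=G(\zeta)$, so $L\sim G(\zeta)$. Inverting $\theta\sim G(\zeta)/\zeta$ gives the regular variation of $L$.

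**The region $\xi\le\zeta/2$.** For $1\le j\le L/2$, monotonicity of $G(t)/t$ gives $G(j/\theta)\ge(2^{1-\alpha}+o(1))j$. Also $\bar F(j/\theta)\le\theta e^{-G(j/\theta)}$. Therefore
$$\mathbb E[\phi((1+s)\theta\xi_+);\,\xi\le\zeta/2]\le C\,\mathbb E\min(\theta\xi_+,\theta^2\xi_+^2)+C\theta\sum_{1\le j\le L/2}e^{(1+s)j-G(j/\theta)}=o(\theta).\tag{S3}$$
Both terms are $o(\theta)$ by dominated convergence, since $\mathbb E|\xi|<\infty$ and $G(j/\theta)\to\infty$ for each fixed $j$.

**The region $\xi>\zeta/2$.** Put $y=\theta\xi-L$. Uniformly for $t/\zeta\in[1/2,2]$, we have $H'(t)/\theta=\alpha(t/\zeta)^{\alpha-1}+o(1)$. Since $\alpha2^{1-\alpha}<1$, there is an $\alpha'<1$ such that
$$\frac{\mathbb P(y>v)}{\bar F(\zeta)}\to e^{-\alpha v}\ \ (v\in\mathbb R),\qquad
\frac{\mathbb P(y>v)}{\bar F(\zeta)}\le e^{\alpha'|v|}\ \ (-L/2\le v\le0).\tag{S4}$$

Temporarily take $p=ze^{-L}$, with $z$ in a compact subset of $(0,\infty)$. Let $\Sigma$ be the logistic distribution function. In this region $\chi\sim\Sigma(y+\log z)$ uniformly. Integration by parts, (S4) and dominated convergence give
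$$\mathbb E[\chi^{1+s};\,\xi>\zeta/2]\sim c_\alpha z^\alpha\bar F(\zeta),\qquad c_\alpha=\int e^{-\alpha v}\,d\Sigma(v).\tag{S5}$$
By (S3) and $\bar F(\zeta)=\theta e^{-L}$, we get $\pi/p\sim c_\alpha z^{\alpha-1}\theta$. Monotonicity in $p$ shows that the actual solution has $z$ in a compact subset of $(0,\infty)$. This proves (a).

In this region, the integrand in (c) is uniformly asymptotic to $(\chi/p)^{1+s}$. Thus (S3) and (S5) prove (c).

In this region we also have
$$\chi\theta\xi-\log N=\chi\log(1/p)+\chi\log\chi+(1-\chi)\log(1-\chi)+o(\chi).$$
The two entropy terms are $O((1+|y|)e^{-|y|})$, so by (S4) they contribute $O(\pi)$. By (S3), the region $\xi\le\zeta/2$ contributes $o(L\pi)$. This proves (b).

For (d), the condition $tH'(t)\to m>q$ gives $\mathbb E[\xi^q;\xi>\zeta]=O(\zeta^q\bar F(\zeta))$, which yields the first bound. The second follows because $\log N\le C\chi$ when $\xi\le\zeta$, and $\log N\le\theta\xi_+$ always.

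Finally, $\xi_+^2N^{-1/2}\le C\zeta^{2-q}\xi_+^q$, so the last expression is $O(\theta\zeta^{2-q})$. If $\alpha>0$, this is $O(\theta)$. If $\alpha=0$, it is $O(L\zeta^{1-q})$ with $L=\zeta^{o(1)}$. It vanishes in both cases. $\square$

### S3.2 Proof of Theorem 5.2

**Step 1: calibration.** For each cube put $b_\pm(c)=\sup_c(M\mp f_0)$. If $\alpha>0$, raise every value below $b-\epsilon_n$ to $b-\epsilon_n$, where $\epsilon_n\downarrow0$ is chosen below. All these values lie in $[M-\|f_0\|_\infty,\,b]$.

For $\beta>0$, apply Lemma S3 to $\pm\xi$ with $\theta=\beta b_\pm$ and $\mu=b_\pm/2$. This defines $p_\pm,N_\pm,\chi_\pm,\pi_\pm$ on each cube, with
$$\pi_\pm=\beta b_\pm^2p_\pm/2.\tag{S6}$$
Put
$$N=N_+N_-,\qquad\chi=\chi_++\chi_-=1-1/N,\qquad\bar Z=b_+\xi_++b_-\xi_-,\qquad\bar\pi=\mathbb E\chi .$$
Choose $\beta=\beta_n$ so that
$$\mathbb E[\chi\beta\bar Z-\log N]=\rho.\tag{S7}$$
The left side is continuous in $\beta$. By Lemma S3 it vanishes as $\beta\to0$, and it is bounded below on compact sets of small positive $\beta$, uniformly in the choice of $b_\pm$. So a solution exists with $\beta_n\to0$, uniformly in $\epsilon_n$. Put $L_*=L(\beta b)$ and $t_*=L_*/\beta$.

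If $\alpha>0$, Lemma S3(a) gives $\log\pi_\pm\sim-L_*(b/b_\pm)^{\alpha/(1-\alpha)}$. For fixed $\epsilon$, the event $\max(b_+,b_-)>b-\epsilon/2$ has probability bounded below. Values raised to $b-\epsilon$ therefore carry a share of $\bar\pi$ that is exponentially small in $L_*$. Choose $\epsilon_n\downarrow0$ slowly enough that this share is $o(1/L_*)$.

For every $\alpha$, we now have $L(\beta b_\pm)\sim L_*$ uniformly over cubes. Lemma S3(a,b) gives $\rho\sim L_*\bar\pi$ and $\log(1/\bar\pi)\sim L_*/(1-1/m)$. Hence $L_*\sim L_n$ and $\bar\pi\sim\mathbb P(Z>t_n)$.

We next check that $t_*\sim t_n$.

- If $\alpha=0$, Lemma S3(a) places $(1+o(1))\bar\pi$ between $\mathbb P(Z>(1+\epsilon)t_*)$ and $\mathbb P(Z>(1-\epsilon)t_*)$, for each fixed $\epsilon>0$. The claim follows because $t\,\mathbb P(Z>t)$ is eventually decreasing.
- If $\alpha>0$, then $H(t_*/b)\sim\log\tilde n\sim-\log\mathbb P(Z>t_n)\sim H(t_n/b)$. The claim follows from the regular variation of $H$.

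We have shown that
$$\rho\sim L_n\bar\pi,\qquad 2\bar\pi/\beta\sim R_n=\tilde n^{-1+1/m+o(1)}.\tag{S8}$$

**Step 2: attainable gain.** Take $u_\pm=\pm2M$, so that the labels $\pm$ produce the outputs $\pm M$. Let $Q_c$ give mass $p_\pm$ to the labels $\pm$ and the rest to $0$. Given $(c,\xi)$, draw $A$ from $(1-\chi)Q_c+\chi\,\delta_{\operatorname{sgn}\xi}$.

The density of this law with respect to $Q_c$ is $(1+\phi(\beta\bar Z)\mathbb 1\{A=\operatorname{sgn}\xi\})/N$. For $y\ge0$ we have $\log(1+\phi(y))\le\min(y,y^2)$. Hence (S6) and (S7) give
$$I(\xi;A\mid c(X))\le\rho+\mathbb E\bigl[(p_++p_-)\min(\beta\bar Z,\beta^2\bar Z^2)\bigr]=\rho+o(\bar\pi).$$

For the labels $\pm$,
$$\gamma\ge\pm b_\pm\xi-b_\pm^2/2-\omega_\pm|\xi|.$$
For unraised values, $\omega_\pm$ is $a_n$ plus the oscillation of $f_0$ on the cube, which is $o(1/L_n)$. For raised values, $\omega_\pm=O(1)$.

Lemma S3(d) and Hölder's inequality give $\mathbb E[|\xi|\mathbb 1\{A=\pm\}\mid c]=O(L_*\pi_\pm/\beta)$. The terms with $\omega_\pm$ therefore contribute $o(\bar\pi/\beta)$. The labels drawn from $Q_c$ contribute the linear term
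$$\mathbb E[(1-\chi)\xi(p_+b_+-p_-b_-)]=-\mathbb E[\chi\xi(p_+b_+-p_-b_-)]=o(\bar\pi/\beta),$$
since $p_\pm\le e^{-L_*/2}$. By (S6), the expected quadratic cost is at most $(1+o(1))\bar\pi/\beta$. Combining these estimates with (S7) gives
$$\beta\bar\gamma\ge\rho+\mathbb E\log N-(1+o(1))\bar\pi .$$

Lemma S3(d) also gives $\bar\gamma\asymp t_*\bar\pi\asymp\rho/\beta$ and $\mathbb E|\gamma|^q=O(t_*^q\bar\pi)$. Since $1/\bar\pi=O(\rho^{-1}\log n)$, Theorem 3.2 applies with $\delta_n=o(1/L_n)$.

Two fluctuations remain. Both $n\bar\pi$ and $n/\tilde n$ are at least a positive power of $n$. So [vBE65] and (S8) give
$$\mathbb P_n\log N-\mathbb E\log N=O_{\mathbb P}\bigl(L_*\bar\pi(n\bar\pi)^{1/q-1}\bigr)=o_{\mathbb P}(\bar\pi),$$
$$\Gamma_n(f_n^*)=O_{\mathbb P}\bigl(a_n^2+a_nn^{-(1-1/m)/2}\bigr)=o_{\mathbb P}(R_n).$$
Every $o(R_n)$-minimizer therefore satisfies
$$\beta\,\Gamma_n(\hat f_n)-\mathbb P_n\log N\ge\rho-\bar\pi-C\eta_n\rho-o_{\mathbb P}(\bar\pi).\tag{S9}$$

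**Step 3: a family of upper bounds.** Let $s=s_n\to0$, and write $\beta'=(1+s)\beta$ and $u=v-f_0(x)\in[-b_-,b_+]$. Put
$$h_n(x,\xi,v)=\beta'(u\xi-u^2/2)-(1+s)\log N .$$
This function is $C(1+|\xi|)$-Lipschitz in $v$, and $e^{h_n}\le(C/\min p_\pm)^{1+s}\le n^3$ for large $n$. Thus Theorem 3.1 applies, with a constant that does not depend on the sequence $s_n$.

Fix a cube and write $\pi=\pi_++\pi_-$. Then
$$\mathbb E[e^{\beta'u\xi}N^{-1-s}]=\mathbb EN^{-1-s}+\beta'u\,\mathbb E[\xi N^{-1-s}]+\mathbb E[\phi(\beta'u\xi)N^{-1-s}].$$
We bound the three terms uniformly over cubes and over $u$.

- Since $1-N^{-1-s}=(1+O(|s|))\chi$, the first term is $1-(1+o(1))\pi$.
- Since $\mathbb E\xi=0$, the second is at most $C|u|L_*\pi\le C(\beta u^2/L_*+L_*^3\pi^2/\beta)$. This is $o(\beta u^2)+o(\pi)$, because $\pi\le C\beta e^{-L_*/2}$.
- For the third, suppose $u\ge0$; the other case is symmetric. The function $\phi(y)/y^2$ is increasing. By Lemma S3(c), the event $\xi>0$ contributes at most $((1+o(1))e^{sL(\beta b_+)}+o(1))\beta u^2/2$. On $\xi<0$, the bound $\phi(y)\le y^2/2$ and Lemma S3(d) give $o(\beta u^2)$.

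Multiplying by $e^{-\beta'u^2/2}=1-(1+o(1))\beta u^2/2$ yields
$$\mathbb Ee^{h_n}-1\le-(1+o(1))\pi+\bigl((1+o(1))e^{(1+o(1))sL_*}-1+o(1)\bigr)\frac{\beta u^2}2.\tag{S10}$$

**Step 4: comparison.** Put $\mathsf r_n=\beta\|\hat u\|_2^2/(2\bar\pi)$. By (S8), $\mathsf r_n=(1+o(1))\|\hat u\|_2^2/R_n$.

Take $s=\sigma\bar\pi/\rho$, where $\sigma=o(L_n)$ is deterministic. The left side of Theorem 3.1 at $\hat f_n$ is $(1+s)$ times the left side of (S9). Insert (S9) and (S10), cancel $\rho-\bar\pi$, and divide by $\bar\pi$. This gives
$$\sigma\le\bigl((1+o(1))e^{(1+o(1))\sigma}-1+o(1)\bigr)\mathsf r_n+C_2\kappa_n+o_{\mathbb P}(1),\tag{S11}$$
where $C_2$ does not depend on $\sigma$.

Taking $\sigma=-1$ gives the upper bound in (5.1). The choice $\sigma=C_2\kappa_n+2$ is allowed because $\eta_n\to0$. It gives $\mathsf r_n\ge e^{-2\sigma}$ w.h.p., which is the lower bound.

If $\kappa_n\to0$, apply (S11) with $\sigma=\pm\epsilon$ for fixed $\epsilon>0$. Then
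$$\frac{\epsilon}{e^\epsilon-1}-o_{\mathbb P}(1)\le\mathsf r_n\le\frac{\epsilon}{1-e^{-\epsilon}}+o_{\mathbb P}(1).$$
Letting $\epsilon\downarrow0$ proves that $\mathsf r_n\to1$. $\square$

### S3.3 Proof of Corollary 5.3

If $\alpha>1$, Assumption 4.1 holds for every sufficiently large $\beta_1$. If $\alpha=1$, it holds for $\beta_1$ slightly below $1/b$, because $\mathbb Ee^{t\xi}\to\infty$ as $|t|\uparrow1$. Part 1 follows from Theorem 4.2.

If $\alpha<1$, then $q=2$ and $\tilde nR_n\sim b(\log\tilde n)^{1/\alpha-2}$. The conditions on $a_n$ and on the optimization error imply those of Theorem 5.2. Part 2 follows from (5.1) and $\kappa_n=O(\log\log\tilde n)$. Part 3 follows from the last assertion of Theorem 5.2. $\square$
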